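# A Computational Dichotomy for High-Dimensional Beta and Distributional Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta regression is one of many models in which a few linear predictors determine the law of the response and the negative log-likelihood is not convex. High-dimensional guarantees for such models are typically local, and leave open whether an efficient algorithm can reach the neighborhood in which they apply. We show that, for a known smooth family and worst-case covariates, the answer depends on one property: whether some non-degenerate sub-Gaussian prior has a posterior mean that does not depend on the response.

Suppose there is no such prior. If the coefficients have $\ell_1$-norm $O(\sqrt s)$ and the true predictors are sub-Gaussian, a one-pass algorithm estimates the predictors to any fixed accuracy from $O(s\log p)$ observations, for $p$ arbitrarily dependent covariates with bounded second moments. If the coefficients are $s$-sparse with bounded Euclidean norm, the covariates are sub-Gaussian and well conditioned, and the information is non-singular, a proximal gradient stage then attains the Lasso rates.

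If such a prior exists, $s^{2-\delta}$ observations do not suffice, for any $\delta>0$. We prove this for all polynomial-time algorithms in the first setting, assuming a bipartite planted clique conjecture, and unconditionally for statistical query algorithms in the second. Beta regression with covariate-dependent mean and precision is tractable under the usual links. A Beta regression with a different, identifiable link is hard.

## 1 Introduction

Beta regression [11] describes a proportion through its mean and its precision, each of which may depend on covariates. It belongs to the class of distributional regression models [23], in which $k$ linear predictors select a member of a family $(P_\theta)_{\theta\in\mathbb R^k}$. Dirichlet, location-scale, zero-inflated and mixture regressions are further examples. Their negative log-likelihoods are generally not convex.

Ramezani and Slawski [22] analyze the Lasso for Beta regression with known precision. Following Elsener and van de Geer [9], they bound the error of the stationary points that lie close to the target. They leave open whether their algorithm reaches such a point, and how to treat a high-dimensional precision model. Behind both problems is a general question. *For which families can a polynomial-time method, without a good starting value, match the sample size of the convex Lasso under all the designs that Lasso theory allows?*

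In this paper, we give a criterion that involves neither the design nor the dimension. Draw $\vartheta$ from a sub-Gaussian prior that is not a point mass, and draw one observation $Y\sim P_\vartheta$. Call the prior *blind* if $\mathbf E[\vartheta\mid Y]$ is constant. Under the smoothness and moment conditions of §3, we prove the following.

- If the family has no blind prior, $n\asymp s\log p$ observations suffice in nearly linear time (Theorem 1).
- If it has one, efficient methods need $s^{2-o(1)}$ observations for some designs (Theorem 2). For $\ell_1$-bounded coefficients this assumes a planted clique conjecture. For exactly sparse coefficients and well-conditioned designs it holds for statistical query algorithms.

For identifiable families, exhaustive search succeeds with $n\asymp s\log p$ in both cases, so the obstruction is computational. The key step is a duality. Either a blind prior exists, or there is a bounded substitute for the score whose expectation points toward the truth from every parameter value, up to a small slack. The second object yields an algorithm, and the first can be embedded in a hard instance.

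*Related work.* The analyses in [9, 19, 21] control stationary points of a given loss under curvature conditions on that loss. Our criterion concerns the family, whichever loss is used.

For Gaussian covariates, the complexity of index models is governed by conditional moments of the index given the response. This idea goes back to inverse regression [18] and underlies the generative exponent [5] and its multi-index versions [4, 6, 24]. Sparse Gaussian models are treated in [1, 3]. These results examine a Gaussian index, whereas a guarantee for all designs must handle every law of the index at once.

Without Gaussianity, monotone estimating functions yield efficient algorithms for generalized linear models [14, 15]. Our first stage uses the same mechanism, and Lemma 1 determines exactly when a suitable function exists. The closest condition we know is the weak learning condition of Globus-Harris et al. [12], which characterizes when multicalibration implies Bayes optimality. The absence of blind priors is a qualitative analogue for linear predictors. Their characterization concerns one method and gives no lower bound for others. To our knowledge, no necessary and sufficient condition for the present problem was available.

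Our lower bounds adapt the rotation technique of Brennan and Bresler [2] and the hidden direction construction of [7, 8].

*Outline.* The method is described in §2, and the main results are stated in §3. They are applied to specific models in §4, and §5 concludes. Proofs of the results in §3 are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_{\rm op}$ is the spectral norm. A matrix is $s$-sparse if it has at most $s$ non-zero entries. We set $\|W\|_{\psi_2}=\inf\{a:\mathbf E e^{|W|^2/a^2}\le2\}$ and call $W$ sub-Gaussian if this is finite. A step function is a finite linear combination of indicators of rectangles, and $\mu(z)=e^z/(1+e^z)$. The constants $C,c$, and those in $\lesssim$, depend only on the family and on the quantities $K$ and $\epsilon$ below.

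## 2 Methodology

### 2.1 Approach

Let $(P_\theta)_{\theta\in\mathbb R^k}$ be a known family on $\mathbb R^d$, with densities $f_\theta$ relative to a $\sigma$-finite measure and expectations $\mathbf E_\theta$. We observe $n$ independent copies of $(X,Y)$, where
$$Y\mid X\sim P_{\theta^*(X)},\qquad \theta^*(x)=B^{*\top}x,\qquad B^*\in\mathbb R^{p\times k},\quad p\ge2 .$$
The law of $X$ is unknown, and one coordinate may be an intercept. The error of a predictor is ${\rm err}(\hat\theta)=\mathbf E|\hat\theta(X)-\theta^*(X)|$, with the expectation over a new $X$. We write ${\rm err}(B)$ when $\hat\theta(x)=B^\top x$.

**Guides.** A *$(K,\epsilon)$-guide* is a bounded measurable function $\psi:\mathbb R^d\times\mathbb R^k\to\mathbb R^k$ such that
$$\langle\theta-z,\mathbf E_\theta\psi(Y,z)\rangle\ \ge\ |\theta-z|-\epsilon\, e^{|\theta|^2/K^2}\qquad\text{for all }\theta,z\in\mathbb R^k. \tag{1}$$
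Here $z$ is the current fitted value and $\theta$ is the true one. A guide need not be the gradient of a loss.

**Local scores.** The slack in (1) limits the accuracy that a guide can deliver. Near the target we switch to a *local score of range $r$*. This is a function $\tilde\psi(y,z)$ that is bounded by some $\Lambda\ge1$, is $\Lambda$-Lipschitz in $z$, and satisfies, for some $\delta_0>0$,
$$\mathbf E_z\tilde\psi(Y,z)=0\ \text{ for all }z,\qquad \langle\theta-z,\mathbf E_\theta\tilde\psi(Y,z)\rangle\ge\tfrac12|\theta-z|^2\,\mathbf 1\{|\theta|\le r\}\ \text{ if }|\theta-z|\le\delta_0 . \tag{2}$$

### 2.2 Optimization Algorithm

The first stage is a clipped exponentiated gradient method [16] over an $\ell_1$-ball of radius $L$. The second is the proximal gradient iteration, with the score replaced by $\tilde\psi$. Both use the same data.

**Algorithm 1.**

*Stage 1.* Let $\mathcal A=\{\pm Le_je_l^\top:j\le p,\ l\le k\}$, and let $w_1$ be the uniform distribution on $\mathcal A$. For $i=1,\dots,n$, compute
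$$B_i=\sum_{A\in\mathcal A}w_i(A)A,\qquad g_i(A)=\langle A^\top X_i,\psi(Y_i,B_i^\top X_i)\rangle,$$
$$u_i(A)=\max\{-1,\min\{1,\alpha g_i(A)\}\},\qquad w_{i+1}(A)\propto w_i(A)e^{u_i(A)}.$$
Return $\bar B=n^{-1}\sum_iB_i$.

*Stage 2.* Let $\mathsf S_\tau$ be entrywise soft thresholding, and put $G_n(B)=n^{-1}\sum_iX_i\tilde\psi(Y_i,B^\top X_i)^\top$. Compute
$$B^{(0)}=\mathsf S_{h\lambda}(\bar B),\qquad B^{(t+1)}=\mathsf S_{h\lambda}\big(B^{(t)}+hG_n(B^{(t)})\big),$$
and return $\hat B=B^{(T)}$.

*Choice of the stepsize.* For a $(K,\epsilon)$-guide with $M=\sup|\psi|$, we take $\alpha=(MKL)^{-1}\sqrt{\log(2kp)/n}$. The stepsize $h$ is a constant.

*Cost.* The functions $\psi$ and $\tilde\psi$ constructed below are built from finitely many step functions and do not depend on $(n,p,s)$. We count real arithmetic, evaluations of the distribution function of $P_z$, and draws from fixed distributions or kernels as unit operations. The two stages then cost $O(np)$ and $O(npT)$.

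## 3 Analysis

**Assumptions.** The family is always assumed to satisfy (F0). The other conditions are invoked as needed.

- **(F0)** The map $\theta\mapsto f_\theta$ is continuous in $L^1$.
- **(F1)** This map is continuously differentiable in $L^1$, and $\|\partial_lf_\theta\|_{L^1}\le Ce^{C|\theta|^2}$.
- **(F2)** For each $\theta$, the functions $\partial_1f_\theta,\dots,\partial_kf_\theta$ are linearly independent in $L^1$.

In a regular model, (F2) says that the Fisher information is non-singular. For $K,s\ge1$, we consider two classes of regression models.

- **(A1)** $\max_j\mathbf EX_j^2\le K^2$, $\ \|B^*\|_1\le K\sqrt s$, and $\|\theta^*(X)\|_{\psi_2}\le K$.
- **(A2)** Every unit vector $v$ satisfies $\|\langle X,v\rangle\|_{\psi_2}\le K$ and $\mathbf E\langle X,v\rangle^2\ge K^{-2}$. The matrix $B^*$ is $s$-sparse, and $\|B^*\|_2\le K$.

Assumption (A1) imposes no eigenvalue condition. Assumption (A2) is a standard setting for the Lasso, and implies (A1) with $K^2$ in place of $K$.

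The following lemma connects the criterion to the algorithm.

**Lemma 1.** *The family has no blind prior if and only if it has a $(K,\epsilon)$-guide for all $K\ge1$ and $\epsilon>0$. Under (F1) and (F2), it has a local score of every range.*

A *statistical query algorithm* sees the data only through the oracle ${\rm VSTAT}(n)$ of [10]. Given a $[0,1]$-valued function of $(X,Y)$ with mean $a$, the oracle returns a number within $\max\{1/n,\sqrt{a(1-a)/n}\}$ of $a$.

**Theorem 1.** *Suppose that the family has no blind prior.*

*(a) Assume (A1). Run Stage 1 with a $(K,\epsilon)$-guide and $L\ge\|B^*\|_1$. With probability at least $1-1/p$,*
$${\rm err}(\bar B)\le2\epsilon+9MKL\sqrt{\log(2kp)/n}.$$
*In particular, $L=K\sqrt s$ gives ${\rm err}(\bar B)\le3\epsilon$ once $n\ge Cs\log p$.*

*(b) Assume (F1), (F2) and (A2). There are $\psi,\tilde\psi,h,c_0,C_0,C$, depending only on the family and $K$, with the following property. Take $L=c_0\sqrt{n/\log p}$, $\lambda=C_0\sqrt{\log(p)/n}$ and $T=\lceil C\log n\rceil$. If $n\ge Cs\log p$, then with probability at least $1-4/p$,*
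$$\|\hat B-B^*\|_2\le C\sqrt{\frac{s\log p}{n}},\qquad \|\hat B-B^*\|_1\le Cs\sqrt{\frac{\log p}{n}}.$$

*(c) Assume (A2). For every $\epsilon>0$, polynomially many queries to ${\rm VSTAT}(Cs\log(2s))$ suffice to estimate $B^*$ within $\epsilon$ in $\|\cdot\|_2$.*

Part (b) gives the usual Lasso rates, and its tuning does not involve $s$.

For the converse, consider a binary matrix with $N$ columns and $m=qb$ rows, which form $q$ known blocks of size $b$. Under $H_0$, the entries are independent fair bits. Under $H_1$, one row in each block and a set of $t$ columns are chosen uniformly at random, and the entries at their intersections are reset to one. We use the $k$-part bipartite planted clique conjecture [2, Conjecture 2.3], in the cost model of §2.2.

- **(PC)** If $m$ and $N$ are polynomially related, $q=o(\sqrt m)$ and $t=o(\sqrt N)$, then no randomized polynomial-time test has both error probabilities tending to zero.

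**Theorem 2.** *Suppose that the family has a blind prior. There are $K$ and $\epsilon_0>0$ such that the following hold for every $\delta\in(0,1)$.*

*(a) Assume (F1) and (PC). There is a sequence $(n,p,s)$ with $s\to\infty$, $s^{2-\delta}\le n\le s^2$ and $p\le s^C$ along which no polynomial-time algorithm achieves ${\rm err}(\hat\theta)\le\epsilon_0$ with probability tending to one uniformly over (A1). The output may be any predictor that can be evaluated in polynomial time. The statement remains true if $\max_j\mathbf EX_j^4\le K^4$ is added to (A1).*

*(b) Let $s$ be sufficiently large, $p\ge s^2$ and $n\le s^{2-\delta}$. Consider any algorithm making at most $\exp(s^{\delta/3}/20)$ queries to ${\rm VSTAT}(n)$. For some model satisfying (A2) and some valid oracle, its output has $\|\hat B-B^*\|_2>\epsilon_0$ with probability at least $1/2$.*

Theorems 1(a) and 2(a) form a dichotomy for all polynomial-time algorithms, conditional on (PC). Theorems 1(c) and 2(b) form an unconditional one for statistical queries. The next result shows that the gap is computational, and gives a condition under which the exponent two is sharp.

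**Proposition 1.** *Assume (A1) and fix $\epsilon>0$. In each case below, some estimator has ${\rm err}(\hat\theta)\le\epsilon$ with probability at least $1-1/p$.*

*(a) The map $\theta\mapsto P_\theta$ is injective and $n\ge Cs\log p$.*

*(b) No blind prior has constant $\mathbf E[\vartheta\vartheta^\top\mid Y]$, $\max_j\mathbf EX_j^4\le K^4$, and $n\ge Cs^2\log p$. In this case the estimator runs in polynomial time.*

Three limitations should be noted. The constants come from compactness arguments and may be large. The estimator $\hat B$ is not the penalized maximum likelihood estimator. Finally, the hard designs in Theorem 2 depend on $B^*$, so a family with a blind prior may still be tractable under a particular design.

## 4 Examples

A blind prior with mean $z$ satisfies $\mathbf E[(\vartheta_l-z_l)g(Y)]=0$ for every $l$ and every square-integrable $g(Y)$. If $\mathbf E_\theta g$ has the sign of $\theta_l-z_l$, this forces $\vartheta_l=z_l$ almost surely. Blind priors can therefore often be excluded one coordinate at a time.

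### 4.1 Beta regression with variable precision

Let $P_\theta$ be the Beta law with mean $\mu(\theta_1)$ and precision $e^{\theta_2}$. Its variance is $v(\theta)=\mu(\theta_1)(1-\mu(\theta_1))/(1+e^{\theta_2})$. The function $g(y)=y-\mu(z_1)$ forces $\vartheta_1=z_1$. Then $g(y)=v(z)-(y-\mu(z_1))^2$ forces $\vartheta_2=z_2$. Hence there is no blind prior. The same ordering of mean and variance underlies stagewise methods for heteroscedastic linear models [17].

The family is a smooth reparameterization of a full-rank exponential family, which gives differentiability and (F2). In terms of the shape parameters $(a,b)$, we have ${\rm Var}(\log Y)\le a^{-1}+a^{-2}$. Thus $\|\partial f/\partial\log a\|_{L^1}\le\sqrt{1+a}$, and likewise for $b$. This gives (F1).

**Corollary 1.** *Let $Y\mid X$ be Beta with mean $\mu(X^\top\beta^*)$ and precision $\exp(X^\top\gamma^*)$. Assume (A2) for $B^*=(\beta^*,\gamma^*)$, and let $n\ge Cs\log p$. In time $O(np\log n)$, Algorithm 1 returns estimates that satisfy*
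$$\|\hat\beta-\beta^*\|_1+\|\hat\gamma-\gamma^*\|_1\lesssim s\sqrt{\log(p)/n}$$
*with probability at least $1-4/p$.*

An unknown constant precision is a special case. In contrast to [22, Theorem 1], the bound applies to a computed estimator, allows unbounded predictors, and has no factor $\log n$.

### 4.2 Other families without blind priors

*Dirichlet regression.* The multinomial logit mean is the gradient of a strictly convex function. The preceding argument therefore applies with an inner product over the mean coordinates, followed by the variance of one component.

*Location-scale regression.* Let $Y=\theta_1+e^{\theta_2}W$, where $W$ has any known positive density. Use $\mathbf 1\{y>z_1\}-\mathbf P(W>0)$ first, and then $\mathbf 1\{|y-z_1|>1\}$ centered under $P_z$.

*Zero-inflated Poisson regression.* Let the rate be $e^{\theta_1}$ and the inflation probability be $\mu(\theta_2)$. Use $2\cdot\mathbf 1\{y=2\}-e^{z_1}\mathbf 1\{y=1\}$ first, and then $\mathbf 1\{y=0\}$ centered under $P_z$.

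*Mixed linear regression.* Let $P_\theta=w\mathsf N(\theta_1,1)+(1-w)\mathsf N(\theta_2,1)$, with known $w\in(0,1)\setminus\{1/2\}$. Taking $g(y)=y$ shows that $w\vartheta_1+(1-w)\vartheta_2$ equals a constant $a$. Then $\mathbf E_\vartheta(Y-a)^3=w(1-w)(1-2w)(\vartheta_1-\vartheta_2)^3$, which forces $\vartheta_1-\vartheta_2$ to be constant. So Theorem 1(a) applies to unbalanced mixtures under every design in (A1), while [1] treats Gaussian designs. Theorem 1(b) does not apply, since (F2) fails at $\theta_1=\theta_2$.

### 4.3 A hard Beta regression

Take $k=1$ and the Beta law with shape parameters
$$a(\theta)=2^{\theta(2-\theta)},\qquad b(\theta)=2^{\theta(\theta-1)/2}.$$
Since $\log_2a+2\log_2b=\theta$, this family is identifiable and satisfies (F2). The bound in §4.1 gives (F1). At $\theta=0,1,2$, the densities are $1$, $2y$ and $2(1-y)$. The prior with weights $(6,3,1)/10$ on these points is blind, because
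$$6\cdot(-\tfrac12)+3\cdot\tfrac12\cdot2y+1\cdot\tfrac32\cdot2(1-y)=0 .$$

Proposition 1(b) also applies. The logit of the mean is a non-constant quadratic in $\theta$. If two posterior moments are constant, this logit is uncorrelated with the mean itself, so it is constant. The prior then has at most two atoms, and identifiability excludes a blind prior with two atoms.

Thus, under (A1) with bounded fourth moments, $O(s\log p)$ observations suffice statistically and $O(s^2\log p)$ suffice in polynomial time. Under (PC), the latter exponent cannot be lowered.

## 5 Conclusion

We have shown that a question about one observation and a finite-dimensional prior decides whether a smooth distributional regression model can be fitted efficiently at the Lasso sample size under worst-case designs. The negative direction rests on (PC) or on the statistical query model.

Several problems remain. First, a reduction within the exactly sparse class (A2) would extend Theorem 2(b) to all polynomial-time algorithms. Second, we do not know the optimal exponent when a blind prior also has a constant posterior variance. Third, practical use calls for guides with small constants, and for a debiasing step that turns $\hat B$ into confidence intervals.

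## Appendix

### Proof of Lemma 1

Write $V(\theta)=e^{|\theta|^2/K^2}$. Given a blind prior with mean $z$, choose $K$ with $\mathbf EV(\vartheta)\le2$. Integrating (1) gives $0\ge\mathbf E|\vartheta-z|-2\epsilon$, so there is no guide for small $\epsilon$.

For the other direction we prove a version that also covers Proposition 1(b). Let $\Phi:\mathbb R^k\to\mathbb R^D$ be a polynomial map. Suppose that the only sub-Gaussian priors with constant $\mathbf E[\Phi(\vartheta)\mid Y]$ are point masses. We construct a bounded $\psi$ with
$$\langle\Phi(\theta)-z,\mathbf E_\theta\psi(Y,z)\rangle\ge|\Phi(\theta)-z|-\epsilon V(\theta),\qquad\theta\in\mathbb R^k,\ z\in\mathbb R^D. \tag{3}$$

*Step 1: a fixed $z$.* For a step function $g:\mathbb R^d\to\mathbb R^D$, let
$$F_g(\theta)=\frac{\langle\Phi(\theta)-z,\mathbf E_\theta g\rangle-|\Phi(\theta)-z|}{V(\theta)}+\frac\epsilon2 .$$
By (F0), $F_g$ is continuous on the compact space $\mathbb R^k\cup\{\infty\}$, with $F_g(\infty)=\epsilon/2$.

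Suppose that no $F_g$ is everywhere positive. The convex set $\{F_g\}$ is then disjoint from the open convex cone of positive continuous functions. The Hahn–Banach and Riesz theorems give a probability measure $\pi$ with $\int F_g\,d\pi\le0$ for all $g$. Multiplying $g$ by arbitrary scalars, and then taking $g=0$, we obtain
$$\int_{\mathbb R^k}\frac{\langle\Phi(\theta)-z,\mathbf E_\theta g\rangle}{V(\theta)}\,d\pi=0\ \text{ for all }g,\qquad\int_{\mathbb R^k}\frac{|\Phi(\theta)-z|}{V(\theta)}\,d\pi\ge\frac\epsilon2 .$$
Consider the prior on $\mathbb R^k$ proportional to $V^{-1}d\pi$. It integrates $V$, so it is sub-Gaussian. The first relation gives $\mathbf E[\Phi(\vartheta)\mid Y]=z$. By the second, $\Phi(\vartheta)$ differs from its mean $z$ with positive probability, so the prior is not a point mass. This is a contradiction. Hence some step function $g_z$ satisfies (3) at $z$, with $\epsilon/2$ in place of $\epsilon$.

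*Step 2: all $z$.* Since $V\ge1$, the function $g_z$ satisfies (3) at every $z'$ with $|z'-z|<\epsilon/(2+2\sup|g_z|)$. Let $r_0=\max\{1,\sup_\theta(3|\Phi(\theta)|-\epsilon V(\theta))\}$. Finitely many of these balls cover $\{|z|\le r_0\}$. On that set, use the step function of the first ball containing $z$. For $|z|>r_0$, put $\psi(y,z)=-2z/|z|$. The left side of (3) is then at least
$$2|z|-2|\Phi(\theta)|\ge|\Phi(\theta)-z|+|z|-3|\Phi(\theta)|\ge|\Phi(\theta)-z|-\epsilon V(\theta).$$

*Step 3: local scores.* Fix $z_0$. By (F2), the functionals $g\mapsto\int g\,\partial_lf_{z_0}$ are linearly independent on step functions. So there is an $\mathbb R^k$-valued step function $g$ for which $m(\theta)=\mathbf E_\theta g$ has Jacobian $I$ at $z_0$. By (F1), the Jacobian stays within $1/2$ of $I$ in spectral norm on a ball of some radius $2\delta(z_0)$ around $z_0$.

Cover $\{|z|\le r+1\}$ by finitely many open balls with centers $z_j$ and radii $\delta(z_j)$. Let $\omega_j\ge0$ be smooth functions supported in these balls that sum to one on this set. Define
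$$\tilde\psi(y,z)=\sum_j\omega_j(z)\{g_j(y)-m_j(z)\},\qquad\delta_0=\min\{1,\min_j\delta(z_j)\}.$$
This function is bounded, Lipschitz in $z$ uniformly in $y$, and centered under $P_z$. If $\omega_j(z)>0$ and $|\theta-z|\le\delta_0$, then $\langle\theta-z,m_j(\theta)-m_j(z)\rangle\ge|\theta-z|^2/2$. Summing gives (2). ∎

### Proof of Theorem 1(a)

Put $\sigma=MKL$ and $\ell=\log(2kp)=n\alpha^2\sigma^2$. Let $\mathbf E_i$ denote expectation given the first $i-1$ observations, so that $\mathbf E_ig_i(A)^2\le\sigma^2$. Write $B^*=\sum_Aw^*(A)A$ for a probability vector $w^*$. By (1) and (A1),
$$\mathbf E_i\langle w^*-w_i,g_i\rangle=\mathbf E_i\langle\theta^*(X_i)-B_i^\top X_i,\psi(Y_i,B_i^\top X_i)\rangle\ge{\rm err}(B_i)-2\epsilon. \tag{4}$$

Since $w_{n+1}(A)\le1$, we have $\sum_iu_i(A)\le\ell+\sum_i\log\langle w_i,e^{u_i}\rangle$ for every $A$. Set $D_i=\langle w^*-w_i,u_i\rangle$ and $Q_i=\langle w_i,u_i^2\rangle$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and averaging over $w^*$ gives
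$$\sum_iD_i\le\ell+\sum_iQ_i. \tag{5}$$

We have $\mathbf E_iQ_i^2\le\mathbf E_iQ_i\le\alpha^2\sigma^2$ and $\mathbf E_iD_i^2\le4\alpha^2\sigma^2$. Thus $W_i=(Q_i-D_i)/3$ lies in $[-1,1]$ and has $\mathbf E_iW_i^2\le\frac{10}9\alpha^2\sigma^2$. The same exponential inequality gives $\mathbf E\exp\sum_i(W_i-\mathbf E_iW_i)\le e^{10\ell/9}$. By Markov's inequality, $\sum_i(W_i-\mathbf E_iW_i)\le19\ell/9$ with probability at least $1-e^{-\ell}$. On this event, (5) yields
$$\sum_i\mathbf E_iD_i\le\ell+\tfrac{19}3\ell+\sum_i\mathbf E_iQ_i\le\tfrac{25}3\ell .$$

Finally, $|u_i-\alpha g_i|\le\alpha^2g_i^2/4$. Removing the clipping therefore changes the left side by at most $\ell/2$. With (4), we get $\alpha\sum_i({\rm err}(B_i)-2\epsilon)\le9\ell$. The claim follows from the convexity of ${\rm err}$. ∎

### Proof of Theorem 1(b) and (c)

For $\Delta\in\mathbb R^{p\times k}$, let $\zeta=|\Delta^\top X|$. Jensen's inequality over the columns of $\Delta$ gives $\|\zeta\|_{\psi_2}\le K\|\Delta\|_2$. Hence
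$$K^{-2}\|\Delta\|_2^2\le\mathbf E\zeta^2\le K^2\|\Delta\|_2^2,\qquad\mathbf E\zeta^4\le2K^4\|\Delta\|_2^4,\qquad\|\Delta\|_2\le\sqrt2K^5\,\mathbf E\zeta. \tag{6}$$
The last bound uses $\mathbf E\zeta^2\le(\mathbf E\zeta)^{2/3}(\mathbf E\zeta^4)^{1/3}$. Taking $\Delta=B^*$ also shows that (A1) holds with constant $K^2$.

*Step 1: the population field.* Choose $r$ with $2K^2e^{-r^2/(2K^4)}\le1/(4K^2)$, and let $\tilde\psi$ have range $r$. Centering and the Lipschitz property give $|\mathbf E_\theta\tilde\psi(Y,z)|\le\Lambda|\theta-z|$. Together with (2),
$$\langle\theta-z,\mathbf E_\theta\tilde\psi(Y,z)\rangle\ge|\theta-z|^2\Big(\tfrac12-\tfrac12\mathbf 1\{|\theta|>r\}-(\Lambda+\tfrac12)\mathbf 1\{|\theta-z|>\delta_0\}\Big).$$
By Cauchy–Schwarz and (6), $\mathbf E\zeta^2\mathbf 1\{|\theta^*(X)|>r\}\le\|\Delta\|_2^2/(4K^2)$. Also $\mathbf E\zeta^2\mathbf 1\{\zeta>\delta_0\}\le2K^4\|\Delta\|_2^4/\delta_0^2$.

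Put $D(\Delta)=G_n(B^*+\Delta)-G_n(B^*)$ and $\kappa=1/(8K^2)$. Since $\mathbf EG_n(B^*)=0$, there is a constant $\rho\in(0,1]$ such that
$$\mathbf E\langle\Delta,D(\Delta)\rangle\le-2\kappa\|\Delta\|_2^2\qquad\text{if }\|\Delta\|_2\le\rho. \tag{7}$$

*Step 2: three events.* Let $m=\lfloor c_1n/\log p\rfloor$. For small $c_1$ and large $C_0$ and $C$, each of the following holds with probability at least $1-1/p$.

- (E1) $n^{-1}\sum_i|\Delta^\top X_i|^2\le2K^2\|\Delta\|_2^2$ for all $m$-sparse $\Delta$.
- (E2) $\langle\Delta,D(\Delta)\rangle\le-\kappa\|\Delta\|_2^2$ for all $m$-sparse $\Delta$ with $n^{-1/2}\le\|\Delta\|_2\le\rho$.
- (E3) $\|G_n(B^*)\|_\infty\le\lambda/2$.

Event (E3) follows from Lemma A.1(i) and a union bound. For (E1), apply Lemma A.1(ii) on a $1/4$-net of the unit sphere of each support, and use Lemma A.1(iii). There are at most $(12kp)^m$ net points, so the failure probability is at most $2e^{-cn}$.

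On (E1), Cauchy–Schwarz gives, with $\Lambda'=2K^2\Lambda$,
$$\|(D(\Delta)-D(\Delta'))_U\|_2\le\Lambda'\|\Delta-\Delta'\|_2 \tag{8}$$
whenever $\Delta-\Delta'$ is $m$-sparse and $U$ is a set of at most $m$ entries.

For (E2), fix a small constant $\omega$. For each support and each radius $\varrho=2^{-j}\rho\ge n^{-1/2}$, take an $\omega\varrho/2$-net of the shell $\varrho/2\le\|\Delta\|_2\le\varrho$. There are at most $(1+\log_2n)(6kp/\omega)^m$ points in total. At a net point $\Delta'$, the summands of $\langle\Delta',D(\Delta')\rangle$ are bounded in modulus by $\Lambda|\Delta'^\top X_i|^2$. By (7) and Lemma A.1(ii), all net points satisfy $\langle\Delta',D(\Delta')\rangle\le-\frac32\kappa\|\Delta'\|_2^2$, except with probability $2e^{-cn}$. Every $\Delta$ in (E2) is within $\omega\|\Delta\|_2$ of a net point in its shell. By (8),
$$\langle\Delta,D(\Delta)\rangle\le\{-\tfrac32\kappa(1-\omega)^2+3\omega\Lambda'\}\|\Delta\|_2^2,$$
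which proves (E2) for small $\omega$.

*Step 3: contraction.* As in [26], we show that the iterates remain sparse. Let $h=\kappa/\Lambda'^2$, $q=(1-\kappa^2/\Lambda'^2)^{1/2}$ and $\tau=h\lambda$. By increasing $C_0$ and then $C$, we may assume
$$\tau\ge4n^{-1/2},\qquad16\rho^2\le m\tau^2,\qquad s+1\le m/2,\qquad2\tau\sqrt s\le(1-q)\rho .$$
Suppose that $\|\Delta\|_2\le\rho$, that $U$ contains the support of $\Delta$, and that $|U|\le m$. Then
$$\|(\Delta+hD(\Delta))_U\|_2\le q\|\Delta\|_2+\tau/2\le\rho. \tag{9}$$
For $\|\Delta\|_2\ge n^{-1/2}$, expand the square and use (E2) and (8). Otherwise, (8) bounds the left side by $2n^{-1/2}$.

Let $S$ be the support of $B^*$, and let $\Delta_t=B^{(t)}-B^*$. Assume inductively that $\|\Delta_t\|_2\le\rho$ and that $\Delta_t$ has at most $m/4$ non-zero entries outside $S$. Put $W=\Delta_t+hD(\Delta_t)$ and $J=\{j\notin S:|W_j|>\tau/2\}$. By (E3), the modulus of entry $j$ of $\Delta_{t+1}$ is at most $|W_j|+3\tau/2$ on $S$, at most $|W_j|$ on $J$, and zero elsewhere.

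If $|J|>m/4$, let $U$ consist of $S$, the support of $\Delta_t$, and $\lfloor m/4\rfloor+1$ elements of $J$. Then $|U|\le m$ and $\|W_U\|_2^2>m\tau^2/16\ge\rho^2$, contradicting (9). So $|J|\le m/4$, and we may include all of $J$ in $U$. This gives
$$\|\Delta_{t+1}\|_2\le q\|\Delta_t\|_2+2\tau\sqrt s\le\rho,\qquad|J|\le(2\|\Delta_t\|_2/\tau+1)^2, \tag{10}$$
and completes the induction step.

*Step 4: initialization and conclusion.* Run Stage 1 with a $(K^2,\epsilon)$-guide. Choose $\epsilon$ and then $c_0$ small, and take $C$ large enough that $L\ge K\sqrt s$. Part (a) and (6) give $\|\bar B-B^*\|_2\le\rho/2$ with probability at least $1-1/p$. Then $\|\Delta_0\|_2\le\rho/2+\tau\sqrt s\le\rho$, and $\Delta_0$ has at most $\rho^2/\tau^2\le m/4$ non-zero entries outside $S$.

Iterating (10) gives $\|\Delta_t\|_2\le q^t\rho+2\tau\sqrt s/(1-q)$. This is $O(\tau\sqrt s)$ for $t\ge T-1$. By the second bound in (10), $\Delta_T$ is $O(s)$-sparse, which gives the $\ell_1$-bound and proves (b).

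*Part (c).* Use a $(K^2,\epsilon)$-guide, $L=K\sqrt s$ and $\sigma=MK^2L$. In Stage 1, replace $g_i(A)$ by an estimate of its population mean that is accurate to $\epsilon$. One query supplies this estimate: truncating $X_j$ at $C\sqrt{\log(2s)}$ causes bias at most $\epsilon/2$, and the oracle error is $O(\sqrt{s\log(2s)/n})$.

Take $\alpha=\epsilon/(\sigma+\epsilon)^2$, so that no clipping occurs, and run $\lceil\log(2kp)/(\alpha\epsilon)\rceil$ rounds. Then (4) and (5) give ${\rm err}(\bar B)\le6\epsilon$. Apply (6) and rescale $\epsilon$. ∎

### Proof of Theorem 2(a)

Let $\vartheta$ have a blind prior with mean $\bar\theta$, and put $\xi=\vartheta-\bar\theta$. Let $b\to\infty$, and set
$$q=\lceil b^{1-\delta/2}\rceil,\quad m=qb,\quad t=b^{C_1},\quad N=t^3,\quad n=(q-1)b,\quad p=kN+1,\quad s=\lceil b\log^2b\rceil.$$
The integer $C_1$ is chosen in Step 3 and does not depend on $\delta$. For large $b$, these parameters satisfy the conditions of (PC) and of the theorem. We turn a successful algorithm into a test. Let $S$ denote the set of planted columns, with $S=\emptyset$ under $H_0$.

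*Step 1: Gaussian entries.* This step follows the idea of [20]. Let $\varphi_a$ be the density of $\mathsf N(a,1)$, with $a=1/(C_2\sqrt{\log b})$. Replace each one by a draw from $\varphi_a$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_a)_+$. The latter uses rejection sampling from $\varphi_0$, with acceptance probability at least $1/2$, stopped after $b$ attempts.

A fair bit is mapped to a law whose total variation distance from $\varphi_0$ is at most
$$2^{-b}+\int(\varphi_a-2\varphi_0)_+\le2^{-b}+\mathbf P\big(\mathsf N(0,1)>a^{-1}\log2-a/2\big).$$
For large $C_2$, this is $o(1/(mN))$. Up to total variation $o(1)$, each block therefore becomes $W=a\,e_J\mathbf 1_S^\top+G$. Here $J$ is its planted row, and $G\in\mathbb R^{b\times N}$ has independent standard normal entries.

*Step 2: rotation by posterior draws.* Do the following independently for each block. Draw $Y_1,\dots,Y_b$ independently from the marginal law of $Y$ under the prior. Given these, draw $\xi_{ij}$, $i,j\le b$, independently from the law of $\xi$ given $Y=Y_i$. Let $A\in\mathbb R^{kb\times b}$ have $j$th column $(\xi_{1j},\dots,\xi_{bj})$.

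Put $K_0=\|\xi\|_{\psi_2}$. By Markov's inequality, with probability at least $1-1/m$ all $m$ responses satisfy $\mathbf E[e^{|\xi|^2/K_0^2}\mid Y=Y_i]\le2m^2$. By Jensen's inequality, the $\xi_{ij}$ then have conditional $\psi_2$-norm $O(\sqrt{\log b})$. They are also conditionally centered, because the prior is blind. Lemma A.1(i) and (iii) now give $\|A\|_{\rm op}\le R:=C_3\sqrt{b\log b}$ with conditional probability at least $1-e^{-b}$.

With probability $1-o(1)$, this bound holds in all blocks. Otherwise the test answers arbitrarily. Using a new standard Gaussian matrix $G'$, form
$$Z=R^{-1}AW+(I-R^{-2}AA^\top)^{1/2}G'.$$
Given the responses and $A$, the noise in $Z$ has independent standard normal entries. Split $Z$ into $b$ matrices $Z_i\in\mathbb R^{k\times N}$. Up to total variation $o(1)$,
$$Z_i=(a/R)\,\xi_{iJ}\mathbf 1_S^\top+G_i,$$
where the $G_i$ are standard Gaussian and independent of each other and of all the $Y_i$, $\xi_{ij}$, $J$ and $S$. Set $X_i=(1,{\rm vec}\,Z_i)$.

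*Step 3: the regression model.* Under $H_1$, condition on $S$ and the planted rows. The pairs $(\vartheta_i,Y_i)$, where $\vartheta_i=\bar\theta+\xi_{iJ}$, are independent copies of $(\vartheta,Y)$. Define the linear predictor
$$\theta^*(X_i)=\bar\theta+\frac R{at}Z_i\mathbf 1_S=\vartheta_i+\varsigma\eta_i,\qquad\varsigma=\frac R{a\sqrt t},\quad\eta_i\sim\mathsf N(0,I_k).$$
Its coefficients have $\ell_1$-norm $\|\bar\theta\|_1+kR/a\lesssim\sqrt s$. Given $(\vartheta_i,G_i)$, the response has law $P_{\vartheta_i}$. By (F1), for every $u>0$,
$$\mathbf E\,{\rm TV}(P_{\vartheta_i},P_{\theta^*(X_i)})\le\mathbf P(|\vartheta|>u)+\mathbf P(\varsigma|\eta_i|>1)+C\varsigma e^{C(u+1)^2}.$$
Take $u$ to be a large multiple of $\sqrt{\log b}$, and then take $C_1$ large. The right side is then $O(b^{-3})=o(1/n)$.

Hence the first $q-1$ blocks are within total variation $o(1)$ of $n$ observations from the correctly specified model with predictor $\theta^*$. This model satisfies (A1) and the fourth moment bound, for a fixed $K$.

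*Step 4: the test.* Let $\epsilon_0=\frac18\mathbf E\min\{1,|\vartheta-\vartheta'|\}>0$, where $\vartheta'$ is an independent copy of $\vartheta$. By the triangle inequality, $\mathbf E\min\{1,|z-\vartheta|\}\ge4\epsilon_0$ for every $z$. Compute $\hat\theta$ from the first $q-1$ blocks. On the last block, reject $H_0$ if
$$\min_{j\le b}\ \frac1b\sum_{i\le b}\min\{1,|\hat\theta(X_i)-\bar\theta-\xi_{ij}|\}\le2\epsilon_0 .$$

Under $H_0$, the values $\hat\theta(X_i)$ are independent of this block's $\xi_{ij}$. For each $j$, the variables $\xi_{1j},\dots,\xi_{bj}$ are independent copies of $\xi$. By Hoeffding's inequality, the rejection probability is at most $be^{-8b\epsilon_0^2}+o(1)$.

Under $H_1$, suppose that ${\rm err}(\hat\theta)\le\epsilon_0$. The terms with $j=J$ are conditionally independent, with mean at most $\epsilon_0+\varsigma\sqrt k$. So the test rejects with probability $1-o(1)$. This contradicts (PC). ∎

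### Proof of Theorem 2(b)

*Step 1: the models.* Write the blind prior as $\vartheta=\bar\theta+H\xi$, where $\xi\in\mathbb R^r$ has non-singular covariance, $1\le r\le k$, and $H$ has full column rank. Then $\mathbf E[\xi\mid Y]=0$. By rescaling $H$, we may assume $\mathbf Ee^{|\xi|^2/2}\le2$.

Let $t=\lfloor s/(2k^2)\rfloor$ and $N=\lfloor(p-1)/r\rfloor\ge t^2$. For a $t$-sparse unit vector $v\in\mathbb R^N$, set
$$Z=\xi v^\top+G(I-vv^\top),$$
where $G\in\mathbb R^{r\times N}$ is standard Gaussian and independent of $(\xi,Y)$. Let $X=(1,{\rm vec}\,Z)$, padded to dimension $p$ with independent standard normal variables.

The law $Q_v$ of $(X,Y)$ is a correctly specified model with $\theta^*(X)=\bar\theta+HZv$. It satisfies (A2) for a fixed $K$. Let $Q_0$ be the law under which $Z$ is standard Gaussian and independent of $Y$, with the same marginal for $Y$.

Let $\pi$ be the law of $g/|g|$, where $g$ is standard Gaussian on a uniformly random set of $t$ coordinates. For a set $E$ with $\pi(E)>0$, let $Q_E$ be the average of $Q_v$ under $\pi(\cdot\mid E)$.

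*Step 2: a divergence bound.* Since $\xi$ may be discrete, we first replace $Z$ by $uZ+\sqrt{1-u^2}\,G'$, where $0<u<1$ and $G'$ is a new standard Gaussian matrix. By Lemma A.2, the smoothed version of $Q_v$ has density
$$1+\sum_{|\alpha|\ge2}u^{|\alpha|}a_\alpha(Y)h_\alpha(Zv),\qquad a_\alpha(Y)=\mathbf E[h_\alpha(\xi)\mid Y],$$
relative to $Q_0$, and $\mathbf Ea_\alpha(Y)^2\le2$. The terms of degree one vanish because the prior is blind.

With $\rho=\langle v,v'\rangle$, the covariance of two such densities under $Q_0$ is at most
$$2\sum_{j\ge2}\binom{j+r-1}{j}|\rho|^j\le\frac{2r^2\rho^2}{(1-|\rho|)^r}=:\kappa(\rho).$$
Average over $v,v'$ and let $u\uparrow1$. Weak lower semicontinuity of the $\chi^2$-divergence gives, for independent $v,v'\sim\pi$ and any $\rho_0\in(0,1)$,
$$\chi^2(Q_E\,\|\,Q_0)\le\kappa(\rho_0)+\pi(E)^{-2}\{\mathbf E\kappa(\rho)^2\}^{1/2}\,\mathbf P(|\rho|>\rho_0)^{1/2}. \tag{11}$$

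*Step 3: overlaps.* Given $v$ and the support of $v'$, the variable $\rho^2$ is stochastically dominated by a Beta variable with shapes $1/2$ and $(t-1)/2$. Hence $\mathbf E\kappa(\rho)^2\le C$ for $t\ge4r+2$.

Let $\ell$ be the size of the intersection of the two supports. Counting its subsets gives $\mathbf E2^\ell\le(1+t/N)^t\le e$. Therefore $\mathbf Ee^{\langle g,g'\rangle/2}=\mathbf E(4/3)^{\ell/2}\le e$. Also $\mathbf P(|g|^2<t/2)\le e^{-t/16}$. With $x=s^{\delta/3}$ and $\rho_0=2x/t$, we obtain
$$\mathbf P(|\rho|>\rho_0)\le2e^{1-x/2}+2e^{-t/16}\lesssim e^{-x/2}.$$
For large $s$, we have $\kappa(\rho_0)\le Cs^{2\delta/3-2}\le1/(4n)$. So (11) shows that
$$\chi^2(Q_E\,\|\,Q_0)>1/(2n)\quad\Longrightarrow\quad\pi(E)\le e^{-x/10}. \tag{12}$$

*Step 4: the oracle.* For a given query, let $a_v$ and $a_0$ be its means under $Q_v$ and $Q_0$. The oracle answers $a_0$ whenever this is valid, and $a_v$ otherwise. If $a_0$ is invalid for $v$, then
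$$a_0(1-a_0)\le a_v(1-a_v)+|a_v-a_0|<2n(a_v-a_0)^2 .$$
Let $E$ be the set of such $v$ with $a_v>a_0$, and suppose that $\pi(E)>0$. The mean of the query under $Q_E$ exceeds $a_0$ by more than $\{a_0(1-a_0)/(2n)\}^{1/2}$. By Cauchy–Schwarz, this excess is at most $\{\chi^2(Q_E\|Q_0)\,a_0(1-a_0)\}^{1/2}$, and the divergence is finite by (11). Thus (12) applies. The case $a_v<a_0$ is the same.

Fix the random seed of the algorithm, and follow its run under the answers $a_0$. For all $v$ outside a set of mass $2e^{-x/20}$, these answers are valid, and the output is one fixed matrix.

The coefficient matrices of $v$ and $v'$ are at distance $\|H\|_2|v-v'|$. Put $\epsilon_0=\|H\|_2/2$. If both are within $\epsilon_0$ of the output, then $\rho\ge1/2$. The set of such $v$ therefore has mass at most $\mathbf P(\rho\ge1/2)^{1/2}=o(1)$. Averaging over the seed completes the proof. ∎

### Proof of Proposition 1

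*(a)* Enumerate the rational rectangles $R_1,R_2,\dots$, and put $g(y)=(2^{-j}\mathbf 1\{y\in R_j\})_j\in\ell^2$. The map $m(\theta)=\mathbf E_\theta g$ is bounded, continuous and injective. Up to an additive constant, $\mathbf E\|g(Y)-m(B^\top X)\|^2$ equals $\mathcal R(B)=\mathbf E\|m(B^\top X)-m(\theta^*(X))\|^2$.

We use Maurey's sampling argument. Take $L=K\sqrt s$, and let $\mathcal N$ be the set of averages of $J$ elements of $\mathcal A$. Sampling these elements independently from $w^*$ shows that some $B_0\in\mathcal N$ has $\mathbf E|B_0^\top X-\theta^*(X)|^2\le K^4s/J$. The laws of $\theta^*(X)$ under (A1) are uniformly tight, and $m$ is uniformly continuous on compact sets. So for any fixed $\eta>0$, a choice $J\asymp s$ gives $\mathcal R(B_0)\le\eta$.

Let $\tilde B$ minimize $\sum_i\|g(Y_i)-m(B^\top X_i)\|^2$ over $\mathcal N$. Since $|\mathcal N|\le(2kp)^J$, Hoeffding's inequality gives $\mathcal R(\tilde B)\le2\eta$ with probability at least $1-1/p$ when $n\ge Cs\log p$.

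Choose $r\ge\epsilon$ with $\mathbf E(|\theta^*(X)|+r)\mathbf 1\{|\theta^*(X)|>r\}\le\epsilon/3$ throughout (A1). Let $\omega>0$ be the minimum of $\|m(\theta)-m(\theta')\|$ over $|\theta|,|\theta'|\le r$ with $|\theta-\theta'|\ge\epsilon/3$. Define $\hat\theta(x)$ as a measurable minimizer of $\|m(\theta)-m(\tilde B^\top x)\|$ over $|\theta|\le r$. When $|\theta^*(X)|\le r$, we have $\|m(\hat\theta(X))-m(\theta^*(X))\|\le2\|m(\tilde B^\top X)-m(\theta^*(X))\|$. By Markov's inequality, ${\rm err}(\hat\theta)\le2\epsilon/3+16r\eta/\omega^2$. This is at most $\epsilon$ for small $\eta$.

*(b)* Take $\Phi(\theta)=(\theta,\theta\theta^\top)$ in (3). The vector $\Phi(\theta^*(X))$ is linear in the features $(X,XX^\top)$, with coefficients of $\ell_1$-norm at most $2K^2s$. These features have second moments at most $K^4$. The proof of Theorem 1(a) applies to them, with (3) in place of (1), and gives error at most $2\epsilon+Cs\sqrt{\log(p)/n}$. Keep the first $k$ coordinates of the fit and rescale $\epsilon$. ∎

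### Auxiliary Results

**Lemma A.1** (Concentration and nets; [25, §§2.6, 2.8, 4.2, 4.4]).

*(i) Independent centered real variables satisfy $\|\sum_iW_i\|_{\psi_2}^2\le C\sum_i\|W_i\|_{\psi_2}^2$.*

*(ii) If the $W_i$ are i.i.d. with $\mathbf Ee^{|W_1|/a}\le2$, then $\mathbf P(|n^{-1}\sum_iW_i-\mathbf EW_1|>ax)\le2e^{-cn\min(x,x^2)}$ for all $x>0$.*

*(iii) For $\omega\le1$, every subset of the unit ball of $\mathbb R^m$ contains an $\omega$-net of size at most $(3/\omega)^m$. Moreover, $\|A\|_{\rm op}\le2\max u^\top Av$ over $1/4$-nets of the unit spheres. For symmetric $A$, $\|A\|_{\rm op}\le2\max|u^\top Au|$ over such a net.*

**Lemma A.2** (Hermite polynomials). *Let $h_\alpha$ be the orthonormal Hermite polynomials for $\mathsf N(0,I_r)$, of total degree $|\alpha|$.*

*(i) $|h_\alpha(x)|\le e^{|x|^2/4}$ for all $x$ [13].*

*(ii) For jointly Gaussian standard normal vectors $W,W'$ with cross-covariance $\rho I_r$, we have $\mathbf Eh_\alpha(W)h_{\alpha'}(W')=\rho^{|\alpha|}\mathbf 1\{\alpha=\alpha'\}$.*

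*(iii) For $|u|<1$, the density of $\mathsf N(ux,(1-u^2)I_r)$ relative to $\mathsf N(0,I_r)$ is $\sum_\alpha u^{|\alpha|}h_\alpha(x)h_\alpha(\cdot)$ (Mehler's formula).*
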